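\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Prim}{\operatorname{Pr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Eel}{E_{\mathrm{el}}}

\title{Determinant Barriers for the\\Clause-Product Interpolation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

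\begin{abstract}
Dias and Lima abstracted the clause-product interpolation scheme from OpenAI's preprint against the
Exponential Time Hypothesis. They proved that it costs $2^{\Omega(\sqrt\tau)}$ at primal treewidth
$\tau$, and asked where its cost on sparse expanding formulas lies between $2^{\Omega(\sqrt n)}$ and
$2^{O(n(\log\log n)^2/\sqrt{\log n})}$. We prove four results in their product-type cost model.
First, every scheme costs $2^{\Omega(\tau^{2/3})}$, and a scheme whose deformation has degree $R\ge1$
also costs $2^{\Omega(\tau^2/(nR))}$. On random 3-CNF of fixed density above $3$ this gives, with high
probability, $2^{\Omega(n^{2/3})}$ at every degree and $2^{\Omega(n/\sqrt{\log n})}$ at the
preprint's degree $O(\sqrt{\log n})$. At that degree only a factor $(\log\log n)^2$ in the exponent
remains. Second, a matching construction shows that on these formulas the least cost in the model is
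$2^{\Theta(n/R)}$ for $1\le R\le c\sqrt{\log n}/\log\log n$. Third, on formulas of bounded occurrence
and linear treewidth, schemes whose groups are defined linearly from $O(\log n)$-bit labels cost
$2^{\Omega(n/(\log n\log\log n))}$ at every degree. Fourth, the least cost on paths is
$2^{\Theta(\sqrt n)}$, where the known lower bound was $2^{\Omega(n^{1/3})}$. Whether arbitrary
schemes of unrestricted degree must cost $2^{n^{1-o(1)}}$ on random 3-CNF remains open.
\end{abstract}

\section{Introduction}

According to the Exponential Time Hypothesis (ETH)~\cite{IP01}, some $\delta>0$ is such that no
algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$. A preprint of
OpenAI~\cite{openai} from October 2026 contradicts it by counting satisfying assignments in time
$2^{o(n)}$. In the simplest version of that algorithm, each clause reads linear forms whose
coefficients are polynomials of degree $R$ in a parameter $T$. At chosen values of $T$ the formula
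breaks into groups that communicate through a few linear measurements, and the count at $T=0$ is
interpolated from those values.

Dias and Lima~\cite{DL26} formalised this version as the \emph{clause-product scheme} and gave a cost
model for it. Their main barrier~\cite[Theorem~8.1]{DL26} is a cost of $2^{\Omega(\sqrt\tau)}$ on
formulas of primal treewidth $\tau$, and so $2^{\Omega(\sqrt n)}$ on random 3-CNF of fixed density
above $3$. The preprint, as they report it, takes $R\approx\sqrt{\log n}$ and reaches the exponent
$O(n(\log\log n)^2/\sqrt{\log n})$ at bounded density. They leave the gap open, and identify the
missing ingredient for a better lower bound: an argument that handles groups with several
measurements~\cite[Section~9]{DL26}.

We supply such an argument. Write the cost of a scheme in their product-type model as $2^E$
(Section~\ref{sec:framework}). Our results are the following.

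\begin{enumerate}[leftmargin=*]
\item \textbf{A stronger treewidth barrier} (Theorem~\ref{thm:main}). For every CNF and every scheme
  of degree $R$ with evaluation set $X$,
  \[
  E=\Omega\Bigl(\max\Bigl\{\tau^{2/3},\ \frac{\tau}{\sqrt{|X|}},\ \frac{\tau^2}{n(R+1)}\Bigr\}\Bigr).
  \]
  The last two bounds persist if the measurements are summed out by variable elimination with full
  tables. On random 3-CNF of fixed density above $3$ we get $E=\Omega(\max\{n^{2/3},n/(R+1)\})$ with
  high probability. Among schemes of degree $O(\sqrt{\log n})$, the preprint's exponent is thus
  optimal up to $O((\log\log n)^2)$.
\item \textbf{A matching design} (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}). On the same
  formulas, the least exponent at degree $R$ is $\Theta(n/R)$ for
  $1\le R\le c\sqrt{\log n}/\log\log n$, where $c>0$ is an absolute constant.
\item \textbf{Linear designs of any degree} (Theorem~\ref{thm:linear}). Suppose that variables and
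  clauses carry $O(\log n)$-bit labels and the groups are the fibres of $\F_2$-linear maps of the
  labels. At bounded occurrence and $\tau=\Omega(n)$, this forces
  $E=\Omega(n/(\log n\log\log n))$, however large $R$ and $X$ are.
\item \textbf{The sharp condition for polynomial cost} (Theorem~\ref{thm:components} and
  Corollary~\ref{cor:paths}). At bounded occurrence, polynomial cost forces components of
  $O(\log^2n)$ variables, which is best possible, and the least exponent on paths is
  $\Theta(\sqrt n)$. The earlier bounds were $O(\log^3n)$ and
  $\Omega(n^{1/3})$~\cite[Theorem~7.2 and Corollary~7.3]{DL26}.
\end{enumerate}

All of these statements, including the upper bounds, are about the cost model and one-parameter
clause-product schemes. They do not cover the preprint's parity form or its tensor contraction. For
arbitrary schemes of unrestricted degree we narrow the gap without closing it
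(Section~\ref{sec:gap}). We quote the preprint's parameters from~\cite{DL26}, and none of our proofs
relies on the preprint.

\section{Related work}\label{sec:related}

\paragraph{Subexponential counting.} Other refutations of ETH are due to
Anthropic~\cite{anthropic}, Mazor and Pass~\cite{MP26} and Gaspers~\cite{Gas26}. At bounded density
the exponent $O(n/\sqrt{\log n})$ is reached by methods outside the clause-product
scheme~\cite{openai,anthropic,Gas26}. The hypothesis of Stearns and Hunt~\cite{SH90}, which excludes
a fixed power saving in the exponent, has been proposed as a replacement for ETH~\cite{MIT26}.

\paragraph{Barriers for these methods.} The closest work is~\cite{DL26}. From it we take the model,
the treewidth of random formulas, and the strategy of counting zeros of a polynomial that equals $1$
at $T=0$. Its Section~9 already observes that a single measurement forces certain $2\times2$ minors
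to vanish; Lemma~\ref{lem:minor} develops that observation. Majdoddin~\cite{Maj26} bounds the savings
of certain rewrite-and-merge algorithms, a class that does not include the OpenAI route. Zhu, Ren and
Liu~\cite{ZRL26} use Euclidean tensor geometry to bound decompositions of a fixed graph tensor
across several cuts, as the edge dimensions grow. Their use of one placement of the edges against all
cuts is close in spirit to Lemma~\ref{lem:split}.

\paragraph{Determinants, discrepancy and treewidth.} Bounding a sum of coranks by the degree of a
determinant is a standard device, used for instance in the subspace designs of Guruswami and
Kopparty~\cite{GK16}. Our discrepancy estimate is an instance of Littlewood's mixed-norm
inequality~\cite{Lit30}, with Szarek's constant~\cite{Sza76}. Well-linked sets are due to
Reed~\cite{Ree97}; see the survey~\cite{HW17}.

\paragraph{Designs.} The outline of our construction comes from the OpenAI route, which deforms a
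flip of many bits by a polynomial in single flips (see~\cite[Remark~9]{Gas26}, which credits this
description to O'Donnell). We balance labels by a second moment, as in~\cite[Lemma~10]{Gas26}. What
we add is the matrix polynomial of Lemma~\ref{lem:phi}. It is built from two companion matrices, a
pair familiar from Levelt's description of hypergeometric groups~\cite{BH89}.

\section{The argument in plain terms}\label{sec:plain}

Select some occurrences of distinct variables. Record in a square matrix how strongly each selected
occurrence reads each selected variable. At $T=0$ this matrix is the identity, so its determinant is
a nonzero polynomial and has a limited number of zeros.

Now look at one group at one evaluation point. Say it holds $100$ of the selected variables, its
clauses hold $90$ of the selected occurrences, and it publishes $3$ measurements. Then the matrix
sees those $100$ variables through only $93$ linear forms. Its rank drops by at least $7$, and the
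determinant spends $7$ zeros at this point. Only the two counts matter, not which occurrence belongs
to which variable.

We therefore want one selection that is unbalanced at many points. A random selection unbalances a
group of size $s$ by about $\sqrt s$, for a total of $n/\sqrt s$. Equating this with the cost $s$ of
a group gives $n^{2/3}$. Against $K$ given points there is a second option: a selection made by
majority vote among them has imbalance about $n/\sqrt K$ per point. The determinant can pay only
$nR/K$ per point. When $K$ is a large multiple of $R^2$ this is too little, and about $n/R$
measurements must make up the difference.

\section{The scheme and its cost}\label{sec:framework}

Let $F$ be a CNF on the variables $[n]$. An \emph{occurrence} is a pair $(e,v)$ with $v$ a variable
of the clause $e$. Write $O$ for the set of occurrences and $M=|O|$. The occurrences are the edges of
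the incidence graph $G_F$. The primal graph $\Prim(F)$ has an edge between any two variables of a
common clause, and $\tau$ always denotes its treewidth.

\begin{definition}[{\cite[Definition~5.1]{DL26}}, in matrix form]\label{def:scheme}
A \emph{scheme of degree $R$} for $F$ has three parts.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Deformation.} A matrix $P(T)\in\Q[T]^{O\times[n]}$ with entries of degree at most $R$,
  whose row $P_{e,v}$ is the $v$th unit vector at $T=0$.
\item \emph{Recovery.} A finite set $X\subset\Q\setminus\{0\}$ and integers $q_t\ge0$ such that, for
  polynomials $f$ of degree at most $MR$, the value $f(0)$ is a linear function of the derivatives
  $f^{(j)}(t)$ with $t\in X$ and $0\le j\le q_t$.
\item \emph{Designs.} For each $t\in X$, a partition of $[n]$ into \emph{groups} $S_{t,h}$, an
  assignment of each clause $e$ to a group $\alpha_t(e)$, and \emph{measurement spaces}
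  $\cR_{t,h}\subseteq\Q^{S_{t,h}}$ with
  \begin{equation}\label{eq:design}
  P_{e,v}(t)|_{S_{t,h}}\in\cR_{t,h}\qquad\text{whenever }h\ne\alpha_t(e).
  \end{equation}
\end{enumerate}
Put $s_t=\max_h|S_{t,h}|$, $\rho_t=\sum_h\dim\cR_{t,h}$, $q=\max_tq_t$ and $\rho=\max_t\rho_t$.
\end{definition}

We regard a clause as a member of the group it is assigned to. The polynomial
$\prod_t(T-t)^{q_t+1}$ is nonzero at $0$ although all its data in~(b) vanish. Its degree must
therefore exceed $MR$, so $X\neq\emptyset$ and
\begin{equation}\label{eq:budget}
MR<(q+1)\,|X|.
\end{equation}

\subsection{Cost model}

The product-type model of~\cite{DL26} charges for enumerating a group, for enumerating the readings
of all measurements, and for the derivatives. Its charge is $2^E$, where the \emph{exponent} is
\[
E=\max_{t\in X}\ \max\Bigl\{s_t,\ \rho_t,\ \log_2\tbinom{n}{\min(q_t,\lfloor n/2\rfloor)}\Bigr\}.
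\]
(The model also charges the treewidth $w_t$ of an interaction graph on the groups, but
$w_t\le\rho_t$.)

Part of our barrier holds for a cheaper evaluation too. The \emph{scope} $\Sigma_g$ of a group $g$ at
$t$ consists of the groups $h$ with $\cR_{t,h}\ne0$ such that either $h=g$, or
$P_{e,v}(t)|_{S_{t,h}}\ne0$ for some occurrence with $\alpha_t(e)=g$. Consider trees whose nodes carry
bags of groups, such that every scope lies in a bag and the bags containing any one group form a
subtree. Let $\omega_t$ be the least possible value of the largest bag weight
$\sum_{h\in\text{bag}}\dim\cR_{t,h}$. The \emph{elimination exponent} $\Eel$ is defined like $E$, with
$\omega_t$ replacing $\rho_t$; a single bag shows that $\Eel\le E$. Group $h$ has at least
$2^{\dim\cR_{t,h}}$ distinct readings on Boolean inputs, so variable elimination over the readings
with full tables pays at least $2^{\omega_t}$.

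Since $s_t\geq1$, and $\binom nj\ge2^j$ for $j\le n/2$,
\begin{equation}\label{eq:q}
E\ge1,\qquad\text{and}\qquad E<\lfloor n/2\rfloor\ \Longrightarrow\ q\le E.
\end{equation}
The same holds for $\Eel$.

\begin{remark}
The DP-type model of~\cite{DL26} charges $w_t$ but ignores the dimensions of the measurement spaces.
There the bound $2^{\Omega(\sqrt n)}$ cannot be improved. Take $R=0$, one point of order $0$, and at
most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$, and measure every variable.
A stronger barrier has to charge for the dimensions, as $E$ and $\Eel$ do.
\end{remark}

\section{The vanishing-minor lemma}\label{sec:lemma}

Call $J\subseteq O$ a \emph{transversal} if its occurrences have distinct variables. Let $P_J(T)$ be
the square submatrix of $P(T)$ on the rows $J$ and the columns of their variables, in matching order,
so that $P_J(0)=I$. The \emph{imbalance} of $J$ at $t$ is the vector $\beta_t(J)$ with entries
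\[
\beta_{t,h}(J)=\#\{(e,v)\in J:v\in S_{t,h}\}-\#\{(e,v)\in J:\alpha_t(e)=h\}.
\]
These entries sum to zero. We use the following standard fact: if a square polynomial matrix has
corank $c$ at $t$, then $(T-t)^c$ divides its determinant. Indeed, after a constant change of basis,
$c$ of its columns vanish at $t$.

\begin{lemma}[Vanishing minor]\label{lem:minor}
For every transversal $J$ and every $Y\subseteq X$,
\[
\sum_{t\in Y}\Bigl(\tfrac12\|\beta_t(J)\|_1-\rho_t\Bigr)\le R\,|J|.
\]
\end{lemma}

\begin{proof}
Fix $t$ and a group $h$. Consider the vectors supported on the columns of $P_J$ in $S_{t,h}$ that are
annihilated by $\cR_{t,h}$ and by those rows $(e,v)$ of $P_J(t)$ with $\alpha_t(e)=h$. They form a
space of dimension at least $\beta_{t,h}(J)-\dim\cR_{t,h}$. By~\eqref{eq:design} the other rows
annihilate them too. The spaces for different $h$ have disjoint supports. Summing over the groups
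with $\beta_{t,h}(J)>0$, we find that $P_J(t)$ has corank at least
$\frac12\|\beta_t(J)\|_1-\rho_t$. Finally, $\det P_J$ equals $1$ at $0$ and has degree at most
$R|J|$, so it has at most $R|J|$ zeros counted with multiplicity.
\end{proof}

\section{A sharp necessary condition for polynomial cost}\label{sec:necessary}

\begin{theorem}[Components]\label{thm:components}
Suppose that every variable occurs at most $b\geq1$ times and that $G_F$ has a component with $N$
variables. Then every scheme for $F$ has $E\ge\sqrt{N/(12b)}$. In particular, $2^E\le n^c$ forces
$N\le12\,b\,c^2\log_2^2n$.
\end{theorem}

\begin{proof}
We may assume $N\ge12$ and $E<\lfloor N/2\rfloor$. Then $q\le E$ and no group contains the whole
component. Build a random transversal $J$ as follows. Independently, each occurring variable
contributes nothing with probability $1/2$, and otherwise contributes a uniformly random one of its
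occurrences.

Fix $t$. At least $N/E$ groups meet the component. For each such group $h$, connectivity gives an
occurrence $(e,v)$ with exactly one end in $h$. The contribution of $v$ to $\beta_{t,h}(J)$ is zero
with probability at least $1/2$, and nonzero with probability at least $1/(2b)$. So, whatever the
other variables contribute, $\beta_{t,h}(J)$ is a nonzero integer with probability at least $1/(2b)$.
The mean of $\|\beta_t(J)\|_1$ is therefore at least $N/(2bE)$. Average Lemma~\ref{lem:minor} over
$J$ with $Y=X$, and use $|J|\le M$ and~\eqref{eq:budget}. This gives $N/(4bE)\le q+1+\rho\le3E$.
\end{proof}

\begin{corollary}[Paths]\label{cor:paths}
The least exponent of a scheme for $\bigwedge_{i<n}(x_i\vee\neg x_{i+1})$ lies between $\sqrt{n/24}$
and $\lceil\sqrt n\rceil$.
\end{corollary}

\begin{proof}
The lower bound is the case $b=2$. For the upper bound take $R=0$, $X=\{1\}$ and $q_1=0$. Cut the path
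into at most $\lceil\sqrt n\rceil$ intervals of at most $\lceil\sqrt n\rceil$ variables. Assign the
$i$th clause to the interval of $x_i$, and measure the first variable of each interval.
\end{proof}

The same design has $2^E\le n$ on a path of $\lfloor\log_2n\rfloor^2$ variables, padded to $n$
variables by unit clauses in singleton groups. So the order $\log^2n$ in
Theorem~\ref{thm:components} is attained.

\section{Barriers from treewidth}\label{sec:barriers}

Assume $\tau\ge1$ and put $p=\lceil\tau/2\rceil$. A \emph{split} of a set $W$ of $2p$ variables is an
ordered partition $(W^-,W^+)$ into two sets of size $p$. Its \emph{discrepancy} at $t$ is
\[
d_t=\frac12\sum_h\bigl|\,|W^-\cap S_{t,h}|-|W^+\cap S_{t,h}|\,\bigr|.
\]
We find a set $W$ on which the scheme must pay for the discrepancy of every split, and then a split
whose discrepancy is large.

\subsection{Paying for discrepancy}

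\begin{lemma}[Reed~\cite{Ree97}]\label{lem:linked}
There is a set $W$ of $2p$ variables such that, for every split of $W$, the graph $\Prim(F)$ contains
$p$ vertex-disjoint paths from $W^-$ to $W^+$.
\end{lemma}

\begin{proof}
A bramble is a family of connected vertex sets, any two of which meet or are joined by an edge. By
Seymour and Thomas~\cite{ST93}, a graph of treewidth $\tau$ has a bramble whose smallest hitting set
$W_0$ has $\tau+1\ge 2p$ vertices. Take $W\subseteq W_0$. If the paths do not exist, Menger's theorem
gives a set $Z$ with $|Z|<p$ that separates $W^-$ from $W^+$. The members of the bramble that avoid
$Z$ lie in a single component of $\Prim(F)-Z$. That component misses one half, say $W^-$. Then
$(W_0\setminus W^-)\cup Z$ is a smaller hitting set, a contradiction.
\end{proof}

Fix this set $W$.

\begin{lemma}\label{lem:pay}
For every split of $W$ and every $Y\subseteq X$, we have
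$\sum_{t\in Y}(d_t-2\rho_t)\le R\min(M,2n)$.
\end{lemma}

\begin{proof}
Choose $p$ disjoint paths from $W^-$ to $W^+$ of least total length. On a path $v_0,v_1,\dots,v_z$
choose clauses $e_i$ containing $v_{i-1}$ and $v_i$. Then $e_i\ne e_{i+1}$, since otherwise $v_i$
could be skipped. Let $J^-$ consist of the occurrences $(e_i,v_{i-1})$, and $J^+$ of the occurrences
$(e_i,v_i)$, over all the paths. Both are transversals, and they are disjoint because
$e_i\ne e_{i+1}$. Hence $|J^-|+|J^+|\le\min(M,2n)$.

In the difference of their imbalances the clause terms cancel and the variable terms telescope:
\[
\beta_{t,h}(J^-)-\beta_{t,h}(J^+)=|W^-\cap S_{t,h}|-|W^+\cap S_{t,h}|.
\]
So $d_t\le\frac12\|\beta_t(J^-)\|_1+\frac12\|\beta_t(J^+)\|_1$. Apply Lemma~\ref{lem:minor} to $J^-$
and $J^+$ and add.
\end{proof}

\begin{lemma}[One split against many partitions]\label{lem:split}
Let $\emptyset\ne Y\subseteq X$. Suppose that every group at every $t\in Y$ contains at most $s\le p$
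elements of $W$. Then some split satisfies
\[
\frac1{|Y|}\sum_{t\in Y}d_t\ \ge\ \frac{\tau}{8\sqrt{\min(s,|Y|)}}.
\]
\end{lemma}

\begin{proof}
Pair up $W$ uniformly at random. At any $t\in Y$, the two members of a pair lie in different groups
with probability at least $(2p-s)/(2p-1)\ge1/2$. So we can fix a pairing $(u_i,v_i)_{i\le p}$ for
which this happens for at least $p|Y|/2$ choices of $(i,t)$. Define a matrix $B$, with $t$ ranging
over $Y$, by
\[
B_{i,(t,h)}=\mathbf 1[u_i\in S_{t,h}]-\mathbf 1[v_i\in S_{t,h}].
\]
It has at least $p|Y|$ nonzero entries, at most $s$ in each column and at most $2|Y|$ in each row. A
vector $x\in\{\pm1\}^p$ defines a split: put $u_i$ in $W^-$ if $x_i=1$, and $v_i$ in $W^-$ otherwise.
For this split, $2\sum_{t\in Y}d_t=\|x^{\mathsf T}B\|_1$.

A sum of $k$ independent uniform signs has mean absolute value at least $\sqrt{k/2}$~\cite{Sza76}.
This is at least $k/\sqrt{2k_0}$ when $k\le k_0$. Applied to the columns with $x$ random, it gives an
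$x$ with $\|x^{\mathsf T}B\|_1\ge p|Y|/\sqrt{2s}$. Applied to the rows, it gives a sign vector $y$
with $\|By\|_1\ge p|Y|/(2\sqrt{|Y|})$. If $x$ is the sign pattern of $By$, then
$\|x^{\mathsf T}B\|_1\ge x^{\mathsf T}By=\|By\|_1$. Take the better of the two vectors $x$ and use
$p\ge\tau/2$.
\end{proof}

\begin{proposition}[Trade-off]\label{prop:trade}
If every group at every point contains at most $s\le p$ elements of $W$, then
\[
q+1+2\rho\ \ge\ \max\Bigl\{\frac{\tau}{8\sqrt{\min(s,|X|)}},\ \frac{\tau^2}{528\,n(R+1)}\Bigr\}.
\]
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:pay} and~\ref{lem:split}, every nonempty $Y\subseteq X$ satisfies
\begin{equation}\label{eq:master}
2\rho+\frac{R\min(M,2n)}{|Y|}\ \ge\ \frac{\tau}{8\sqrt{\min(s,|Y|)}}.
\end{equation}
Taking $Y=X$ and using~\eqref{eq:budget} gives the first bound.

For the second, put $a=n(R+1)/\tau\ge1$ and $K=\lfloor(33a)^2\rfloor$, so that
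$32a\le\sqrt K\le33a$. If $|X|\le K$, the first bound is already at least $\tau/(264a)$. Otherwise
apply~\eqref{eq:master} to any $K$ of the points. Since $2nR/\sqrt K\le\tau/16$, we obtain
\[
2\rho\ \ge\ \frac{\tau}{8\sqrt K}-\frac{2nR}{K}\ \ge\ \frac{\tau}{16\sqrt K}\ \ge\
\frac{\tau}{528a}.\qedhere
\]
\end{proof}

\subsection{The main barrier}

\begin{theorem}[Treewidth barrier]\label{thm:main}
Let $F$ be a CNF with $n$ variables and primal treewidth $\tau$. Every scheme of degree $R$ for $F$
satisfies
\[
E\ \ge\ \frac{\tau^{2/3}}{11}\qquad\text{and}\qquad
E\ \ge\ \Eel\ \ge\ \max\Bigl\{\frac{\tau}{32\sqrt{|X|}},\ \frac{\tau^2}{2112\,n(R+1)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The case $\tau=0$ is trivial. Otherwise each claimed lower bound is at most $\tau/2$, and
$\tau/2\le\lfloor n/2\rfloor$ because $\tau\le n-1$.

For the first bound we may thus assume $E<\tau/2$. Then $q,\rho\le E$ by~\eqref{eq:q}, and
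Proposition~\ref{prop:trade} applies with $s=\max_ts_t\le E$. It gives $4E\ge\tau/(8\sqrt E)$, so
$E\ge(\tau/32)^{2/3}\ge\tau^{2/3}/11$.

For the second assume $\Eel<\tau/2$, so that $q\le\Eel$ and $s_t\le p$. We coarsen the design at each
point $t$. Take a tree attaining $\omega_t$, and place each group $g$ at a node $z(g)$ whose bag
contains $\Sigma_g$. Give $g$ the weight $|W\cap S_{t,g}|$. The total weight is $2p$, so there is a
node $z$ whose removal leaves components of weight at most $p$. Merge the groups placed in each such
component, with their clauses. The groups placed at $z$ stay as they are. Each new group contains at
most $p$ elements of $W$.

Suppose that a clause of the old group $g$ has a row that is nonzero on an old group $h$ lying in a
different new group. Then $\cR_{t,h}\ne0$ by~\eqref{eq:design}, so $h\in\Sigma_g\cap\Sigma_h$. The
path from $z(g)$ to $z(h)$ contains $z$, and hence $h$ is in the bag of $z$. We may therefore give each
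new group the direct sum of the spaces $\cR_{t,h}$ of its constituents in that bag.
Condition~\eqref{eq:design} holds, and the total dimension is at most $\omega_t\le\Eel$.

The new scheme has the same $P$, $X$ and orders, and it satisfies $q+1+2\rho\le4\Eel$.
Proposition~\ref{prop:trade} with $s=p$ finishes the proof.
\end{proof}

Let $F^\star$ be the formula obtained from $F$ by giving each occurrence its own copy of the variable
and joining the copies by a cycle of implications. This is the preprint's reduction to at most three
occurrences per variable.

\begin{corollary}[Random 3-CNF]\label{cor:random}
Fix $\Delta>3$, and let $F$ be a uniformly random 3-CNF with $n$ variables and $\Delta n$ clauses.
With high probability, for every $R$, every scheme of degree $R$ for $F$ or for $F^\star$ has
\[
E=\Omega_\Delta(n^{2/3})\qquad\text{and}\qquad E\ge\Eel=\Omega_\Delta\bigl(n/(R+1)\bigr).
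\]
\end{corollary}

\begin{proof}
By~\cite[Lemma~8.2]{DL26}, $\Prim(F)$ has treewidth $\Omega_\Delta(n)$ with high probability.
Contracting the cycles shows that the primal treewidth of $F^\star$ is no smaller, and $F^\star$ has
$O_\Delta(n)$ variables. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Linear designs of any degree}

Call a scheme \emph{$\ell$-linear} if there are labels $\lambda(u)\in\F_2^\ell$ for the variables and
clauses $u$, and subspaces $H_t\subseteq\F_2^\ell$, such that $u$ and $u'$ share a group at $t$ exactly
when $\lambda(u)+\lambda(u')\in H_t$. The deformation and the measurements are unrestricted. For such
schemes a larger determinant removes the dependence on $R$.

\begin{theorem}\label{thm:linear}
Suppose that $\tau,\ell\ge1$ and that every variable of $F$ occurs at most $b$ times. Every
$\ell$-linear scheme for $F$, of any degree, satisfies
\[
E\ \ge\ \frac{\tau^2}{264\,b\,M\,\ell\,(1+\ln\ell)}.
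\]
For $b=O(1)$, $\tau=\Omega(n)$ and $\ell=O(\log n)$, this is $\Omega(n/(\log n\log\log n))$.
\end{theorem}

\begin{proof}
For $O'\subseteq O$ let $\tau(O')$ be the primal treewidth when only the occurrences in $O'$ are kept.
Deleting $(e,v)$ removes only primal edges at $v$, so it lowers the treewidth by at most one. In
particular $\tau(O')\le|O'|$ and $\tau\le M$. As before we may assume $E<\tau/2$, so that $q\le E$. Put
\[
j=\lceil32M\ell(1+\ln\ell)/\tau\rceil\le33M\ell(1+\ln\ell)/\tau.
\]
It suffices to prove $E\ge\tau/(8bj)$.

\emph{Step 1: label differences that span quickly.} For an affine subspace $\cA\subseteq\F_2^\ell$,
let $O_\cA$ be the set of occurrences with both labels in $\cA$. Choose $\cA$ to maximise
$\tau(O_\cA)-\frac{\tau}{4\ell}\dim\cA$, and translate all labels so that $\cA$ is a linear subspace.
Comparison with the whole space gives
\[
N:=|O_\cA|\ge\tau(O_\cA)\ge3\tau/4.
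\]
For $o=(e,v)\in O_\cA$ put $\delta_o=\lambda(e)+\lambda(v)\in\cA$. Let $\cB\subseteq\cA$ be a subspace
of codimension $i$. The occurrences with $\delta_o\in\cB$ form the sets $O_{\cB'}$, for the cosets
$\cB'$ of $\cB$ in $\cA$, and these sets share no variables or clauses. By maximality each has
treewidth at most $\tau(O_\cA)-i\tau/(4\ell)$, and then so does their union. Hence at least
$i\tau/(4\ell)$ occurrences of $O_\cA$ have $\delta_o\notin\cB$.

Draw occurrences from $O_\cA$ uniformly and independently. The expected number of draws until the
$\delta_o$ span $\cA$ is at most $\sum_{i=1}^{\ell}4\ell N/(i\tau)\le j/8$. By Markov's inequality,
at least $7/8$ of the tuples in $O_\cA^{\,j}$ span $\cA$.

\emph{Step 2: a matrix of high rank at $0$.} Partition $O_\cA$ into at most $b$ transversals $J$, and
let $Q(T)$ be the $N\times N$ direct sum of the matrices $P_J(T)$. For a linear functional $a$ on
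$\cA$, obtain $Q_a$ by multiplying each row of a clause $e$ by $(-1)^{a(\lambda(e))}$ and each column of
a variable $v$ by $(-1)^{a(\lambda(v))}$. Then $Q_a(0)$ is diagonal with entries $(-1)^{a(\delta_o)}$.
Stack the Kronecker powers $[\,I\ \ Q_a(T)\,]^{\otimes j}$, over all $a$, into one matrix $C(T)$. It has
$L=|\cA|N^j$ rows, and its entries have degree at most $jR$.

At $T=0$ the row indexed by $(a;o_1,\dots,o_j)$ is supported on $2^j$ columns. They depend only on the
tuple, and different tuples use disjoint columns. The entries there are
$(-1)^{a(\sum_{i\in S}\delta_{o_i})}$ for $S\subseteq[j]$. If the tuple spans $\cA$, its $|\cA|$ rows
contain the character table of $\cA$ and are independent. So $\rank C(0)\ge7L/8$.

\emph{Step 3: low rank at every point.} If $4jb\rho>N$, then $E\ge\rho>3\tau/(16bj)$ and we are done.
So assume $4jb\rho\le N$, and fix $t\in X$. We have $\cA\not\subseteq H_t$, since otherwise one group
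would contain all variables of $O_\cA$, of which there are more than $3\tau/4>E$. Choose a nonzero
functional $a_t$ on $\cA$ that vanishes on $\cA\cap H_t$.

The difference $Q_{a+a_t}(t)-Q_a(t)$ equals $-2Q_a(t)$ in the positions where $a_t$ takes different
values on the labels of the clause and the variable, and it is zero elsewhere. Consider the columns
of one group $h$ within one summand $P_J$. The functional $a_t$ is constant on their labels, so the
rows that survive on these columns belong to clauses outside $h$. By~\eqref{eq:design} these columns
have rank at most $\dim\cR_{t,h}$. The whole difference therefore has rank at most $b\rho$.

Changing one Kronecker factor at a time, we see that the blocks of $C(t)$ for $a$ and $a+a_t$ differ
by a matrix of rank at most $jb\rho N^{j-1}\le N^j/4$. The blocks fall into $|\cA|/2$ such pairs, so
$\rank C(t)\le5L/8$.

\emph{Step 4: counting zeros.} Take a largest square submatrix of $C$ that is nonsingular at $0$. Its
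determinant has degree at most $jRL$ and vanishes to order at least $L/4$ at each $t\in X$. Thus
$|X|\le4jR$. By~\eqref{eq:budget}, $2E\ge q+1>M/(4j)\ge\tau/(4j)$.
\end{proof}

\section{A design that meets the barrier}\label{sec:upper}

No nonzero scalar polynomial satisfies $\Phi(x+1)=-\Phi(x)$. A matrix polynomial can satisfy it up to
rank one.

\begin{lemma}\label{lem:phi}
For every $k\ge1$ there is $\Phi\in\Q[x]^{k\times k}$ of degree at most $2k-2$ such that $\Phi(0)=I$
and $\rank(\Phi(x)+\Phi(x+1))\le1$ for every real $x$.
\end{lemma}

\begin{proof}
Let $U$ be the companion matrix of $(y-1)^k$, and let $-V$ be that of $(y+1)^k$. The two agree outside
one column, so $\rank(U+V)\le1$. Both $U$ and $V$ are unipotent. Hence
$U^x=\sum_{i<k}\binom xi(U-I)^i$ is a polynomial in $x$ with $U^{x+1}=U^xU$, and likewise for $V$. Put
$\Phi(x)=U^xV^{-x}$. Then $\Phi(x)+\Phi(x+1)=U^x(V+U)V^{-x-1}$.
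\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that the following holds for each $D\ge1$ and all large $n$.
Let $F$ have $n$ variables and $M\le Dn$ occurrences, and let $G_F$ have maximum degree at most
$\sqrt n$. For every integer $1\le R\le c\sqrt{\log n}/\log\log n$, the formula $F$ has a
$\lceil\log_2n\rceil$-linear scheme of degree $R$ with $E=O_D(n/R)$.
\end{theorem}

\begin{proof}
Put $k=\lfloor R/2\rfloor+1$, so that $2k-2\le R<2k$, and let $r$ be the power of two with
$k\le r<2k$. Set
\[
K=\lceil k^2\log_2(2k)\rceil,\qquad X=\{1,\dots,K\},\qquad\Gamma=\bigl(\F_2^{\log_2r}\bigr)^K.
\]
We have $\log_2|\Gamma|\le2k^2\log_2^2(2k)$, so $|\Gamma|\le n^{1/20}$ if $c$ is small enough.

\emph{Groups.} Label the variables and clauses independently and uniformly by $\Gamma$. Let $n_x$
count the variables with label $x$. Let $n_{xy}$ count the occurrences of \emph{type} $(x,y)$, meaning
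variable label $x$ and clause label $y$. The types of two occurrences are independent unless the
occurrences share an end. So the variances of all these counts add up to at most
$\theta^2:=n+2\sqrt nM$. Fix a labelling in which every count is within $\theta=O_D(n^{3/4})$ of its
mean. At the point $t$, group the variables and clauses by the $t$th coordinate of their labels. These
groups are linear, and $s_t\le n/r+|\Gamma|\theta=O_D(n/k)$.

\emph{Blocks.} A \emph{block of direction} $d\in\Gamma$ consists of distinct occurrences $o(y,i)$ of
type $(y+d,y)$, one for each $y\in\Gamma$ and $i\in[k]$. Form $\lfloor\min_{x,y}n_{xy}/k\rfloor$
disjoint blocks of every direction. At most $|\Gamma|^2(2\theta+k)=O_D(n^{0.85})$ occurrences are left
over. Leave their rows undeformed and measure their variables at every point.

\emph{Deformation.} Fix a block of direction $d$. Let $\iota$ be the matrix with rows indexed by
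$\Gamma\times[k]$ whose row $(x,i)$ is the unit vector of the variable of $o(x+d,i)$. That variable has
label $x$. Let $\sigma_t$ be the permutation matrix on $\Q^\Gamma$ that adds the $t$th coordinate of $d$
to the $t$th coordinate of a label. The $\sigma_t$ are commuting involutions, and their product
$\sigma$ is translation by $d$. Put $\Pi_t=(I-\sigma_t)/2$, which is a projection.

Write the polynomial of Lemma~\ref{lem:phi} as $\Phi(x)=\sum_i\Phi_ix^i$. For a matrix $Z$ on
$\Q^\Gamma$ put $\Phi(Z)=\sum_iZ^i\otimes\Phi_i$, and identify $Z$ with $Z\otimes I_k$ in products.
Define the row $o(y,i)$ of $P(T)$ to be the row $(y,i)$ of $Q(T)\iota$, where
\[
Q(T)=\sigma\,\Phi\Bigl(T\sum_{u\in X}\frac{\Pi_u}{u}\Bigr).
\]
The degree is at most $2k-2\le R$. Since $Q(0)=\sigma$, each row starts at the correct unit vector.

\emph{Measurements.} Fix $t\in X$, and put $Z=\sum_{u\ne t}(t/u)\Pi_u$ and
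$\sigma'=\prod_{u\ne t}\sigma_u$. The projection $\Pi_t$ commutes with $Z$, so
$\Phi(Z+\Pi_t)=(I-\Pi_t)\Phi(Z)+\Pi_t\Phi(Z+I)$. Using $\sigma_t(I-\Pi_t)=(\sigma_t+I)/2$ and
$\sigma_t\Pi_t=(\sigma_t-I)/2$, we get $Q(t)=A+\sigma_tB$ with
\[
A=\tfrac12\sigma'\bigl(\Phi(Z)-\Phi(Z+I)\bigr),\qquad
B=\tfrac12\sigma'\bigl(\Phi(Z)+\Phi(Z+I)\bigr).
\]
Both matrices involve only the $\sigma_u$ with $u\neq t$, so they are block diagonal with respect to
the $t$th coordinate. The matrix $Z$ is real symmetric. Diagonalising it and applying
Lemma~\ref{lem:phi} at each eigenvalue shows that $\rank B\le|\Gamma|$.

Each row of $B\iota$ is supported in a single group; add it to the measurement space of that group.
Because $B$ is block diagonal, this raises $\rho_t$ by at most $\rank B$. The row $(y,i)$ of $A\iota$ is
supported in the group of its own clause, and the row $(y,i)$ of $\sigma_tB\iota$ is a row of $B\iota$.
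So~\eqref{eq:design} holds. A block has $k|\Gamma|$ occurrences, and summing over blocks gives
$\rho_t\le M/k+O_D(n^{0.85})=O_D(n/k)$.

\emph{Recovery.} Take $q_t=q=\lfloor MR/K\rfloor$. Then $K(q+1)>MR$, so Hermite interpolation is exact
up to degree $MR$. We have $q\le\gamma n$ with $\gamma=2D/(k\log_2(2k))$. If $\gamma\le1$, the binomial
term of $E$ is at most $\gamma n\log_2(\mathrm e/\gamma)\le4Dn/k$, because
$\mathrm e/\gamma\le(2k)^2$. If $\gamma>1$, then $k<2D$ and the term is at most $n\le2Dn/k$. All three
terms of $E$ are thus $O_D(n/k)$, and $k>R/2$.
\end{proof}

\begin{corollary}[The exponent at degree $R$]\label{cor:tight}
Let $F$ be as in Corollary~\ref{cor:random}. With high probability, for all integers
$1\le R\le c\sqrt{\log n}/\log\log n$, the least value of $E$ over schemes of degree $R$ for $F$ is
$\Theta_\Delta(n/R)$. The same is true of $\Eel$.
\end{corollary}

\begin{proof}
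The number of occurrences of a variable is binomial with mean $3\Delta$, so with high probability none
exceeds $\sqrt n$. Combine Theorem~\ref{thm:upper} with Corollary~\ref{cor:random}.
\end{proof}

\begin{remark}
The model charges one bit per measurement, while a measurement with large coefficients can have many
more than two readings. Theorem~\ref{thm:upper} shows that our barrier is sharp within the model. We do
not claim a faster counting algorithm.
\end{remark}

\section{What is left of the gap}\label{sec:gap}

\paragraph{What is settled.} Dias and Lima describe a design that would bring the cost on expanders
down to $2^{\tilde O(\sqrt n)}$: about $\sqrt n$ groups of size about $\sqrt n$, order $O(\sqrt n)$, and
polylogarithmically many measurements per group. By Theorem~\ref{thm:main} no such design exists at
linear treewidth. At degree $n^{o(1)}$ and linear treewidth, the exponent is at least $n^{1-o(1)}$.

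\paragraph{What a cheaper scheme would need.} Consider formulas of bounded occurrence and linear
treewidth, and fix $\varepsilon>0$. By Theorem~\ref{thm:main}, schemes with $E=O(n^{1-\varepsilon})$
need $\varepsilon\le1/3$, degree $\Omega(n^\varepsilon)$ and $\Omega(n^{2\varepsilon})$ points. If they
are linear, Theorem~\ref{thm:linear} shows that they need labels of $\Omega(n^\varepsilon/\log n)$
bits. We do not know whether such schemes exist.

\paragraph{Where the argument stops.} The dependence on $s$ in Lemma~\ref{lem:split} is optimal up to
a constant. Suppose that $s$ divides $2p$ and that every partition of $W$ into parts of size $s$
appears equally often. For any split, the signed imbalance of a random part has mean $0$ and variance
at most $s$. The average discrepancy is then at most $p/\sqrt s$. Passing $n^{2/3}$ for all schemes
therefore takes more than a better version of that lemma.

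\section{Conclusion}

A group that holds more selected variables than selected occurrences must cover the excess with
measurements or with zeros of a determinant. In the product-type model this raises the treewidth
barrier from $2^{\Omega(\sqrt\tau)}$ to $2^{\Omega(\tau^{2/3})}$ and determines the order of the
exponent on paths. On random 3-CNF of fixed density above $3$ it shows that degree $R\geq1$ saves at
most a factor $O(R)$ in the exponent, and that saving is attained for
$R\le c\sqrt{\log n}/\log\log n$. The main open case is that of high degree together with groups that
have no short linear description.

\end{document}
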